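# Optimal Weights and Lower Bounds for the Random Discretization of Carleman Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Carleman operator $A$ with bounded kernel and a bounded datum $g$ are sampled at $n$ random points. We show that the best positive weights, which may depend on $A^*A$ and $A^*g$, reproduce $A^*g$ in norm and $A^*A$ in operator norm with expected error $O(\sqrt{1+\mathcal N_n}/n)$. Here $\mathcal N_n$ is the effective dimension at level $1/n$. For large $n$ this is the exact worst-case order under any summable bound on the eigenvalues that allows rank at least two, even if signed weights are admitted.

The same quantity limits learning from examples. Suppose that the eigenvalues are at most $k^{-b}$, and that the projection of the regression function is bounded and satisfies a source condition of order $r$ with $2r+1/b<1$. Then the minimax rate for estimating this projection, in the worst case over bounded kernels, is $n^{-2r(2-1/b)/(2r+1)}$.

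*Keywords:* Carleman operators; Tikhonov regularization; positive quadrature; minimax rates.

Mathematics Subject Classification 2020: 65J20, 65D32, 68T05, 62G08

## 1. Introduction

Let $A$ be a Carleman operator from a Hilbert space $\mathcal H$ into $L^2(X,\rho_X)$, so that $(Af)(x)=\langle f,\gamma_x\rangle$. To solve $Af=g$ from $n$ observations $(x_i,y_i)$, one picks weights $a_i>0$ and minimizes
$$\sum_{i=1}^n a_i\big(\langle f,\gamma_{x_i}\rangle-y_i\big)^2+\lambda\|f\|^2 .$$
De Vito, Rosasco and Caponnetto [1] measure the quality of this discretization by
$$\delta_1(a)=\Big\|A^*g-\sum_i a_iy_i\gamma_{x_i}\Big\|,\qquad \delta_2(a)=\Big\|A^*A-\sum_i a_i\,\gamma_{x_i}\otimes\gamma_{x_i}\Big\|. \tag{1.1}$$
For bounded data and a source condition of order $r\le1$, they bound the residual by a multiple of
$$\delta_2/\lambda+\delta_1/\sqrt\lambda+\lambda^r. \tag{1.2}$$
Their framework allows the weights to be functions of the sample. For random points, however, they take $a_i=1/n$. This gives $\delta_1,\delta_2=O(n^{-1/2})$ and the learning rate $n^{-r/(r+1)}$ [1, Prop. 4.3 and Th. 4.1].

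With equal weights, the central limit theorem leaves no room for a better order than $n^{-1/2}$ outside degenerate cases. We ask how much can be gained by using the freedom in the weights. For bounded $\gamma$ and $y$, the answer is governed by
$$\Delta_n=\frac{\sqrt{1+\mathcal N_n}}{n},\qquad \mathcal N_n=\sum_k\min\{1,n\mu_k\}, \tag{1.3}$$
where the $\mu_k$ are the eigenvalues of $A^*A$. Weights between $\frac1{2n}$ and $\frac3{2n}$, chosen with knowledge of $A^*A$ and $A^*g$, bring both errors down to $O(\Delta_n)$ in expectation, with no logarithmic factor. In the worst case over operators whose eigenvalues obey a given bound, no weights do better once $n$ is large.

In learning theory $A^*A$ and $A^*g$ are unknown, yet $\Delta_n$ still decides the rate for rough targets. Let $\mu_k\le k^{-b}$ and $2r+1/b<1$, and let the projected regression function be bounded. We prove that the worst-case minimax rate is then the minimum over $\lambda$ of $(\Delta_n/\sqrt\lambda+\lambda^r)^2$, with $\Delta_n\asymp n^{-1+1/(2b)}$. This is the square of (1.2) with $\delta_1=\Delta_n$ and the first term removed. The rate lies strictly between the previously known upper and lower bounds.

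Section 2 fixes the model. Section 3 proves the upper bound for optimal weights and compares it with earlier work. Section 4.1 gives the matching lower bound, and Section 4.2 treats learning from examples.

## 2. Weighted Sampling as a Perturbed Inverse Problem

We use the setting of [1, Sec. 4], with the constants normalized to one.

- The **feature map** is a measurable map $\gamma$ from a closed subset $X$ of a Euclidean space into a separable real Hilbert space $\mathcal H$, with $\|\gamma_x\|\le1$. We write $f(x)=\langle f,\gamma_x\rangle$. For a reproducing kernel $K$ one takes $\gamma_x=K_x$.
- The **distribution** $\rho$ is a probability measure on $X\times[-1,1]$ with marginal $\rho_X$. The datum is $g(x)=\mathbb E[y|x]$. Exact samples, $y=g(x)$, are included.
- The **operator** $A:\mathcal H\to L^2(X,\rho_X)$ satisfies
$$A^*A=\int\gamma_x\otimes\gamma_x\,d\rho_X,\qquad A^*g=\int y\gamma_x\,d\rho .$$
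  The eigenvalues $\mu_1\ge\mu_2\ge\dots$ of $A^*A$ have sum at most one. We denote by $P$ the projection onto the closure of $\operatorname{Im}A$, and by $\|\cdot\|_\rho$ the norm of $L^2(X,\rho_X)$.
- The **sample** consists of independent points $z_i=(x_i,y_i)$, $i=1,\dots,n$, with law $\rho$.

The number $\mathcal N_n$ is within a factor two of the usual effective dimension $\operatorname{tr}A^*A(A^*A+1/n)^{-1}$. If $\Pi_n$ is the spectral projection of $A^*A$ for the eigenvalues above $1/n$, then
$$\operatorname{rank}\Pi_n+\mathbb E\sum_{i=1}^n\|(I-\Pi_n)\gamma_{x_i}\|^2=\mathcal N_n. \tag{2.1}$$

By dominated convergence, $\Delta_n=o(n^{-1/2})$ for every $A$. If $A$ has rank $d$, then $\Delta_n\le\sqrt{d+1}/n$. If $\mu_k\le k^{-b}$ with $b>1$, then $\mathcal N_n\le C_bn^{1/b}$, so that $\Delta_n=O(n^{-1+1/(2b)})$.

## 3. Error estimates for optimal weights

We first collect the Gaussian inequalities that we need, and then state and prove the upper bound.

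### 3.1. General Setting

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $|\cdot|$ for the Euclidean norm of $\mathbb R^n$. The letter $C$ denotes absolute constants. The coordinatewise truncation of $t$ to $[-c,c]$ is $[t]_c$. For a function $h$ of $z$ we put $\rho h=\int h\,d\rho$ and $\rho_nh=\frac1n\sum_ih(z_i)$.

Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^n$, independent of the sample. We use three published facts.

**(G1)** If $h$ is $K$-Lipschitz and $\mathbb Eh(\xi)=0$, then $\mathbb P[|h(\xi)|>t]\le2e^{-t^2/(2K^2)}$ and $\mathbb Eh(\xi)^2\le\mathbb E|\nabla h(\xi)|^2$ [2].

**(G2)** Let $W:\mathbb R^n\to\mathbb R^n$ be Lipschitz with Jacobian $J$, and let $\Psi$ be a linear map into a normed space. The Maurey–Pisier inequality [3, Th. 2.2] states that
$$\mathbb E\|\Psi(W(\xi)-\mathbb EW(\xi))\|\le\frac\pi2\,\mathbb E\|\Psi J(\xi)\xi'\|.$$
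If $JJ^\top\preceq D^2$ for a diagonal matrix $D=D(\xi)$, we may replace $J$ by $D$ on the right. Indeed, given $\xi$, the vector $D\xi'$ has the law of $J\xi'$ plus an independent centered Gaussian vector, and Jensen's inequality applies.

**(G3)** For real symmetric $d\times d$ matrices $Y_i$, let $\sigma^2=\|\sum_iY_i^2\|$ and $\nu^2=\sup_{\|S\|_2\le1}\sum_i(\operatorname{tr}Y_iS)^2$. Then
$$\mathbb E\Big\|\sum_i\xi_iY_i\Big\|\le\sigma\sqrt{2\log 2d},\qquad \mathbb E\Big\|\sum_i\xi_iY_i\Big\|\le C\big(\sigma+\nu(\log d)^{3/2}\big).$$
The first bound is [4, Th. 4.1.1]. The second follows from the bound $2\sigma+C\sqrt{\sigma\nu}(\log d)^{3/4}$ of Bandeira, Boedihardjo and van Handel [5].

### 3.2. Error Estimates

**Theorem 3.1.** *In the setting of Section 2, for every $n\ge1$,*
$$\mathbb E\ \min_{a\in[\frac1{2n},\frac3{2n}]^n}\big(\delta_1(a)+\delta_2(a)\big)\le C\Delta_n .$$

The minimization is a convex problem whose input is the sample, $A^*A$ and $A^*g$. To control $\delta_2$ alone it is enough to know $\rho_X$. That also covers exact data $g=Af^\dagger$, for which $\delta_1\le\|f^\dagger\|\delta_2$.

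The proof first replaces the sampling error by a Gaussian sum, using the offset symmetrization of Liang, Rakhlin and Sridharan [6]. It then cancels most of that sum with bounded coefficients, by alternating Tikhonov filters and truncations. A related truncation loop produces Kashin representations in [7]. The use of [5] to avoid logarithms, once the covariance has been made small, follows an idea of [8].

**Proposition 3.1.** *Let $q_\theta,\omega_\theta$ be bounded measurable functions of $z$, indexed by a countable set. Let $\varphi(z,t)$ be measurable and $K$-Lipschitz in $t$, with $\varphi(z,0)=0$. Put $\varphi_\theta(z)=\varphi(z,q_\theta(z))$. Then*
$$\mathbb E\sup_\theta\big[(\rho-\rho_n)\varphi_\theta-(\rho+\rho_n)\omega_\theta\big]\le\frac2n\,\mathbb E\sup_\theta\sum_i\big[2K\xi_iq_\theta(z_i)-\omega_\theta(z_i)\big].$$

**Proof.** By Jensen's inequality, we may replace $\rho$ by the empirical measure of an independent sample $(z_i')$. Exchanging $z_i$ and $z_i'$ reverses the sign of $\varphi_\theta(z_i')-\varphi_\theta(z_i)$ and preserves $\omega_\theta(z_i')+\omega_\theta(z_i)$. With $\epsilon_i=\operatorname{sign}\xi_i$, the left side is therefore at most
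$$\frac2n\,\mathbb E\sup_\theta\sum_i\big[\epsilon_i\varphi_\theta(z_i)-\omega_\theta(z_i)\big].$$
Let $K'=2K\sqrt{2/\pi}\ge K$. For one sign $\epsilon$, a fixed $z$ and any numbers $R_\theta$,
$$\mathbb E\sup_\theta[\epsilon\varphi_\theta+R_\theta]=\tfrac12\sup_{\theta,\theta'}[\varphi_\theta-\varphi_{\theta'}+R_\theta+R_{\theta'}]\le\mathbb E\sup_\theta[K'\epsilon q_\theta+R_\theta].$$
Apply this to each $i$ in turn. Since $K'\epsilon_i=2K\,\mathbb E[\xi_i|\epsilon_i]$, Jensen's inequality concludes the proof. □

In our applications the index set is separable and all terms are continuous in $\theta$, so countability is no restriction.

We now construct the bounded coefficients. Fix $m_1,\dots,m_n$ in the unit ball of a Hilbert space $\mathcal E$. Let $\Phi t=\sum_it_im_i$ and $G=\Phi^*\Phi$, and put
$$c_k=\frac{2^{-k}}{18},\qquad s_k=\frac{4^k}{c_k^2},\qquad F_k=G(G+s_k)^{-1},\qquad \eta_k=2e^{-4^k/8}.$$
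Starting from $w_0=\xi$, define for $k\ge1$
$$v_k=F_kw_{k-1},\qquad u_k=[v_k]_{c_k},\qquad w_k=v_k-u_k,$$
and let $u=\sum_{k\ge1}u_k$. Then $u$ is an odd function of $\xi$, and its coordinates are bounded by $1/18$.

**Proposition 3.2.** *For every $k\ge0$ and every linear map $\Psi$ from $\mathbb R^n$ into a Hilbert space,*
$$\mathbb E\|\Psi w_k\|^2\le\eta_k\|\Psi\|_2^2. \tag{3.1}$$
*With $\Phi_k=\Phi(I-F_{k+1})$, we have in $L^2$*
$$\Phi(\xi-u)=\sum_{k\ge0}\Phi_kw_k. \tag{3.2}$$
*Moreover,*
$$\mathbb E|u|^2+\mathbb E\|\Phi(\xi-u)\|_{\mathcal E}^2\le C\operatorname{tr}G(G+1)^{-1}. \tag{3.3}$$

**Proof.** By induction, $v_k$ and $w_k$ are odd and $1$-Lipschitz functions of $\xi$. In particular they are centered. Since $(F_k^2)_{ii}\le(F_k)_{ii}\le G_{ii}/s_k\le1/s_k$, the coordinate $v_{k,i}$ is $s_k^{-1/2}$-Lipschitz. So (G1) gives
$$\mathbb P\big[|v_{k,i}|>c_k/2\big]\le\eta_k. \tag{3.4}$$

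Let $D_0=I$. For $k\ge1$, let $D_k$ be the diagonal matrix whose $i$-th entry is the indicator of $|v_{k,i}|>c_k$. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Hence the Jacobian $J_k$ of $w_k$ satisfies $J_k=D_kJ_k$, and so
$$J_kJ_k^\top\preceq D_k,\qquad \mathbb ED_k\preceq\eta_kI. \tag{3.5}$$
By (G1), $\mathbb E\langle t,w_k\rangle^2\le\eta_k|t|^2$ for all $t\in\mathbb R^n$. This proves (3.1).

We have $w_k=(I-F_{k+1})w_k+u_{k+1}+w_{k+1}$, and $\mathbb E|w_k|^2\le n\eta_k\to0$. Summing over $k$ gives (3.2).

The spectral theorem yields
$$\Phi_k^*\Phi_k\preceq s_{k+1}F_{k+1}\preceq s_{k+1}I. \tag{3.6}$$
Let $N=\operatorname{tr}G(G+1)^{-1}$, so that $\operatorname{tr}F_{k+1}\le N$. By (3.1),
$$\mathbb E\|\Phi_kw_k\|_{\mathcal E}^2\le\eta_ks_{k+1}N,\qquad \mathbb E|u_{k+1}|^2\le\mathbb E|F_{k+1}w_k|^2\le\eta_kN.$$
Since $\sum_k\sqrt{\eta_ks_{k+1}}$ is finite, Minkowski's inequality gives (3.3). □

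For $d\times d$ matrices, (3.3) gives an error of order $d$. The next estimate reduces this to $\sqrt d$ in operator norm.

**Proposition 3.3.** *Let $Y_1,\dots,Y_n$ be real symmetric $d\times d$ matrices such that $\sum_i(\operatorname{tr}Y_iS)^2\le\|S\|_2^2$ for all $S$. Then for every $k\ge0$,*
$$E_k:=\mathbb E\Big\|\sum_iw_{k,i}Y_i\Big\|\le C\,2^k\eta_k^{1/8}\sqrt d .$$

**Proof.** The choice $S=Y_i$ shows that $\|Y_i\|\le1$. For a unit vector $t$, summing the hypothesis over $S=te_j^\top$, $j=1,\dots,d$, gives $\sum_iY_i^2\preceq dI$. Thus $\sum_i\|Y_i\|_2^2\le d^2$, and (3.1) gives
$$E_k\le\sqrt{\eta_k}\,d. \tag{3.7}$$

For a second estimate, apply (G2) with (3.5), and then the second bound in (G3) conditionally on $\xi$. This gives
$$E_k\le C\big(\mathbb E\sigma_k+(\log d)^{3/2}\big),\qquad \sigma_k^2=\Big\|\sum_i(D_k)_{ii}Y_i^2\Big\|.$$
Clearly $\sigma_0^2\le d$. For $k\ge1$, define
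$$W_i=\min\{1,(2|v_{k,i}|/c_k-1)_+\}.$$
Then $(D_k)_{ii}\le W_i$, and $\mathbb EW_i\le\eta_k$ by (3.4). The vector $W$ is a $(2/c_k)$-Lipschitz function of $\xi$. Using (G2), the first bound in (G3), and $\sum_iY_i^4\preceq dI$, we get
$$\mathbb E\sigma_k^2\le\mathbb E\Big\|\sum_iW_iY_i^2\Big\|\le\eta_kd+\frac\pi{c_k}\,\mathbb E\Big\|\sum_i\xi_i'Y_i^2\Big\|\le\eta_kd+\frac\pi{c_k}\sqrt{2d\log2d}.$$
Consequently, for all $k\ge0$,
$$E_k\le C\big(\sqrt{\eta_kd}+2^kd^{1/3}\big).$$
Combine this with (3.7) and observe that
$$\min\{2^kd^{1/3},\sqrt{\eta_k}\,d\}\le(2^kd^{1/3})^{3/4}(\sqrt{\eta_k}\,d)^{1/4}\le2^k\eta_k^{1/8}\sqrt d .$$
Since $\eta_k\le2$, the claim follows. □

**Proposition 3.4.** *Let $\gamma_1,\dots,\gamma_n$ lie in the unit ball of a Hilbert space. Let $\Pi$ be an orthogonal projection of rank $d\ge1$, and put $\tau=\sum_i\|(I-\Pi)\gamma_i\|^2$. Construct $u$ from $m_i=\gamma_i\otimes\gamma_i$, with $\mathcal E$ the space of self-adjoint Hilbert–Schmidt operators. Then*
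$$\mathbb E\Big\|\sum_i(\xi_i-u_i)\,\gamma_i\otimes\gamma_i\Big\|\le C\sqrt{d+\tau},$$
*where $u_i$ now denotes the $i$-th coordinate of $u$.*

**Proof.** Let $QS=S-\Pi S\Pi$ for $S\in\mathcal E$. We split each term of (3.2) as $\Pi(\Phi_kw_k)\Pi+Q\Phi_kw_k$.

By (3.6), the matrices $Y_i=s_{k+1}^{-1/2}\,\Pi(\Phi_ke_i)\Pi$ satisfy the hypothesis of Prop. 3.3. Hence
$$\mathbb E\|\Pi(\Phi_kw_k)\Pi\|\le C\,8^k\eta_k^{1/8}\sqrt d .$$

For the other part,
$$\|Q\Phi_k\|_2^2\le\|Q\Phi\|_2^2=\sum_i\big(\|\gamma_i\|^4-\|\Pi\gamma_i\|^4\big)\le2\tau.$$
So (3.1) gives $\mathbb E\|Q\Phi_kw_k\|_2\le\sqrt{2\eta_k\tau}$. Both bounds are summable in $k$. □

From now on $u_i$ always denotes a coordinate of $u$.

**Proof of Theorem 3.1.** Let $\tilde\gamma_z=(\gamma_x,y)/\sqrt2\in\mathcal H\oplus\mathbb R$, and put
$$R(a)=\int\tilde\gamma_z\otimes\tilde\gamma_z\,d\rho-\sum_ia_i\,\tilde\gamma_{z_i}\otimes\tilde\gamma_{z_i}.$$
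Two blocks of $2R(a)$ are the differences appearing in (1.1). Hence $\delta_1(a)+\delta_2(a)\le4\|R(a)\|$.

Let $S$ range over the self-adjoint operators of trace norm at most one, and put $q_S(z)=\langle S\tilde\gamma_z,\tilde\gamma_z\rangle$. The weights range over a compact convex set, so the minimax theorem gives
$$\begin{aligned}\min_a\|R(a)\|&=\sup_S\Big[(\rho-\rho_n)q_S-\tfrac12\rho_n|q_S|\Big]\\&=\sup_S\Big[(\rho-\rho_n)\big(q_S+\tfrac14|q_S|\big)-\tfrac14(\rho+\rho_n)|q_S|\Big].\end{aligned}$$
Apply Prop. 3.1 with $K=5/4$. For a fixed sample, take $u$ as in Prop. 3.4 for the vectors $\tilde\gamma_{z_i}$. Since $\frac52|u_i|\le\frac14$,
$$\sup_S\sum_i\Big[\tfrac52\xi_iq_S(z_i)-\tfrac14|q_S(z_i)|\Big]\le\tfrac52\Big\|\sum_i(\xi_i-u_i)\,\tilde\gamma_{z_i}\otimes\tilde\gamma_{z_i}\Big\|.$$
Now use Prop. 3.4 with $\Pi=\Pi_n\oplus1$. By (2.1), $\mathbb E\sqrt{d+\tau}\le\sqrt{1+\mathcal N_n}$. Therefore $\mathbb E\min_a\|R(a)\|\le C\Delta_n$. □

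#### 3.2.1. Comparison with Results on Discretization and Kernel Quadrature

The quantity $\delta_2$ is the error in discretizing the squared $L^2$ norm on the unit ball of $\mathcal H$. For random nodes, with weights fixed by the sampling density, Moeller and Ullrich [9] obtain the order $\sqrt{\log n/n}$. Faster rates are known for particular smoothness classes when the nodes can be chosen [10]. The sparsification results of [11] also select the nodes. In Th. 3.1 the nodes are given.

If $y\equiv1$, then $\delta_1$ is the worst-case error of a quadrature rule. For signed weights, Chatalic, Schreuder, Rudi and Rosasco [12] bound this error by $\Delta_n$ up to logarithmic factors.

Positive rules on random nodes are studied in [13,14,15]. The closest to our setting is Hayakawa [14], who optimizes convex weights on a sample from $\rho_X$. For $\mu_k\le k^{-b}$, his bound improves on the Monte Carlo rate when $b>2$. Th. 3.1 gives $n^{-1+1/(2b)}$ for every $b>1$, and Section 4.1 shows that this exponent is sharp. The last diagonal entry of $R(a)$ controls $|\sum_ia_i-1|$, so our weights can also be normalized to sum to one.

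These quadrature results concern a Hilbert space norm. Applied to $\gamma_x\otimes\gamma_x$ for an operator of rank $d$, the bound of [12] is in general of order $d/n$, up to logarithms. To our knowledge, the order $\sqrt d/n$ in operator norm is new.

## 4. Limits of Stochastic Discretization

The obstruction in both settings below is a collection of atoms of mass about $1/n$, a fixed fraction of which the sample misses.

### 4.1. Lower Bounds for Arbitrary Weights

**Theorem 4.1.** *In both statements the data are exact, and the infimum is over all $a\in\mathbb R^n$.*

*(i) Let $1\ge\bar\mu_1\ge\bar\mu_2\ge\dots\ge0$ be summable, and put $\bar{\mathcal N}_n=\sum_k\min\{1,n\bar\mu_k\}$. If $2\le\bar{\mathcal N}_n\le n\bar\mu_1$, there is a problem as in Section 2, with $\mu_k\le\bar\mu_k$ for all $k$, such that*
$$\mathbb E\inf_a\min\{\delta_1(a),\delta_2(a)\}\ge\frac{\sqrt{\bar{\mathcal N}_n}}{20\,n}.$$

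*(ii) For every $b>1$ there is a single problem with $\mu_k\le k^{-b}$ for which the same expectation is at least $c_b\,n^{-1+1/(2b)}$ for all $n$, where $c_b>0$.*

The condition in (i) holds for all large $n$ as soon as $\bar\mu_2>0$. Since $\mathcal N_n\le\bar{\mathcal N}_n$, Th. 3.1 and Th. 4.1 then determine the worst-case error up to an absolute constant. In particular, for operators of rank at most $d$, with $2\le d\le n$, that error is of order $\sqrt d/n$.

**Proof.** Take $X=\{1,2,\dots\}$ and $\mathcal H=\ell^2$. For $k\ge2$, give the point $k$ a mass $p_k$ and the feature $\gamma_k=(e_1+e_k)/\sqrt2$. Put $p=\sum_{k\ge2}p_k$. The point $1$ has mass $1-p$ and feature $0$. Writing $f_k$ for the coordinates of $f$, we have
$$\|Af\|_\rho^2\le pf_1^2+\sum_{k\ge2}p_kf_k^2. \tag{4.1}$$
Let $g=Ae_1$ and $y=g(x)$. Then $\delta_1(a)\le\delta_2(a)$.

Let $V$ be the set of points $k\ge2$ that occur in the sample, and let $U=\sum_{k\ge2,\,k\notin V}p_k$. The vector $f=e_1-\sum_{k\in V}e_k$ is orthogonal to every $\gamma_{x_i}$. It satisfies $\langle A^*g,f\rangle=U/2$ and $\|f\|^2=1+|V|$. So, for all weights,
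$$\delta_1(a)\ge\frac{U}{2\sqrt{1+|V|}}. \tag{4.2}$$

For (i), take $p_k=\frac12\min\{\bar\mu_k,1/n\}$. Then $\bar{\mathcal N}_n/4\le np\le\bar{\mathcal N}_n/2$. In particular $p\le\bar\mu_1$, and (4.1) gives $\mu_k\le\bar\mu_k$.

Since $(1-p_k)^n\ge1/2$, we have $\mathbb EU\ge p/2$. Since $np\ge1/2$, we also have
$$\mathbb E[U(1+|V|)]\le p(1+np)\le3np^2.$$
Hölder's inequality now gives
$$\mathbb E\frac U{\sqrt{1+|V|}}\ge\frac{(\mathbb EU)^{3/2}}{(\mathbb E[U(1+|V|)])^{1/2}}\ge\frac{\sqrt{np}}{2\sqrt6\,n}\ge\frac{\sqrt{\bar{\mathcal N}_n}}{4\sqrt6\,n}.$$
Together with (4.2), this proves (i).

For (ii), take $p_k=\beta k^{-b}$, with $0<\beta\le1$ so small that $p\le1$. Then $\mu_k\le k^{-b}$ by (4.1). We have $U\ge\sum_{k\ge|V|+2}p_k$, so (4.2) is at least a positive constant times $(1+|V|)^{1/2-b}$. This is a convex decreasing function of $|V|$, and
$$\mathbb E|V|\le\sum_k\min\{1,np_k\}\le C_bn^{1/b}.$$
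Jensen's inequality concludes the proof. □

The proof uses only the fact that the discrete operator and datum take values in the span of the $\gamma_{x_i}$. Hence the lower bounds persist if the diagonal scalar product of [1, Eq. (4.1)] is replaced by an arbitrary one.

### 4.2. Learning from Examples

Now $\rho$ is unknown, and the goal is to estimate $Pg$, as in [1, Th. 4.1]. Given $\gamma$, let $\mathcal P_{r,b}$ be the set of distributions as in Section 2 such that
$$\mu_k\le k^{-b},\qquad Pg=(AA^*)^r\phi\ \text{ with }\|\phi\|_\rho\le1,\qquad |Pg|\le1\quad\rho_X\text{-a.e.}$$
The first and third conditions are additional to those of [1]. We do not assume that $Pg=g$.

Define Huber's function by $h_c(t)=t^2$ for $|t|\le c$ and $h_c(t)=2c|t|-c^2$ otherwise. Our estimator is the truncation $[\hat f_\lambda]_1$ of
$$\hat f_\lambda=\operatorname*{argmin}_{f\in\mathcal H}\Big(\frac1n\sum_ih_4\big(y_i-f(x_i)\big)+\lambda\|f\|^2\Big).$$

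**Theorem 4.2.** *Let $r>0$ and $b>1$ satisfy $2r+1/b<1$, and put*
$$\alpha=\frac{2r\,(2-1/b)}{2r+1}.$$

*(i) For every $\gamma$ and every $\rho\in\mathcal P_{r,b}$, the choice $\lambda=n^{-(2-1/b)/(2r+1)}$ gives*
$$\mathbb E\big\|[\hat f_\lambda]_1-Pg\big\|_\rho^2\le C_b\,n^{-\alpha}.$$

*(ii) There are a feature map on $X=\mathbb N$ and a constant $c_{r,b}>0$ such that, for every $n$ and every estimator $\hat f$, with values in $\mathcal H$ or not,*
$$\sup_{\rho\in\mathcal P_{r,b}}\mathbb E\|\hat f-Pg\|_\rho^2\ge c_{r,b}\,n^{-\alpha}.$$

For this class and this range of parameters, the best upper bound we know of is $n^{-2r}$ up to logarithms. It is due to Lin, Rudi, Rosasco and Cevher [16]; see also [17]. The known lower bounds have the exponent $2r/(2r+1/b)$ [18,19,20], and [16] attains that exponent when $2r+1/b>1$. In the range of Th. 4.2,
$$2r<\alpha<\frac{2r}{2r+1/b},$$
so neither of the earlier exponents is the minimax one. For $r=1/8$ and $b=4$, the three exponents are $0.25$, $0.35$ and $0.5$, while [1] gives $1/9$.

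Truncating the output is a standard device [19]. Rare inputs of high leverage also drive the lower bound for constrained least squares in [21]. Part (i) rests on the following estimate.

**Proposition 4.1.** *Suppose that $|Pg|\le1$ almost everywhere and $Pg=(AA^*)^r\phi$, with $\|\phi\|_\rho\le1$ and $0<r\le1/2$. Then for all $\lambda>0$,*
$$\mathbb E\big\|[\hat f_\lambda]_1-Pg\big\|_\rho^2\le C\Big(\lambda^{2r}+\frac{\mathcal N_n}n+\frac{\mathcal N_n}{n^2\lambda}\Big).$$

**Proof.** Choose a version of $Pg$ bounded by one. Put
$$\zeta=y-Pg(x),\qquad q_f=f(x)-Pg(x),\qquad \mathcal L_f=h_4(\zeta-q_f)-h_4(\zeta).$$
Since $|\zeta|\le2$, we have $h_4''(\zeta-t)=2$ for $|t|<2$. Also $0\le h_4''\le2$ almost everywhere. Taylor's formula therefore gives
$$h_2(q_f)\le\mathcal L_f+2\zeta q_f\le q_f^2.$$
By the definition of $P$, $\rho(\zeta q_f)=0$. Moreover $|[f]_1-Pg|\le\min\{|q_f|,2\}$. Hence
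$$\|[f]_1-Pg\|_\rho^2\le\rho\,h_2(q_f)\le\rho\,\mathcal L_f\le\|Af-Pg\|_\rho^2. \tag{4.3}$$

Compare $\hat f=\hat f_\lambda$ with $f^\lambda=(A^*A+\lambda)^{-1}A^*g$. By minimality, (4.3) and the spectral theorem,
$$\begin{aligned}\mathbb E\big[\rho_n\mathcal L_{\hat f}+\lambda\|\hat f\|^2\big]&\le\|Af^\lambda-Pg\|_\rho^2+\lambda\|f^\lambda\|^2\\&=\lambda\big\langle(AA^*+\lambda)^{-1}Pg,Pg\big\rangle_\rho\le\lambda^{2r}.\end{aligned}$$
Using (4.3) again,
$$\tfrac12\,\mathbb E\,\rho\,h_2(q_{\hat f})\le\lambda^{2r}+\mathbb E\sup_f\Big[(\rho-\rho_n)\mathcal L_f-\tfrac12\rho\,h_2(q_f)-\lambda\|f\|^2\Big].$$

The bracket has the form required by Prop. 3.1, with
$$\varphi(z,t)=h_4(\zeta-t)-h_4(\zeta)-\tfrac14h_2(t),\qquad \omega_f=\tfrac14h_2(q_f)+\tfrac\lambda2\|f\|^2,\qquad K=9.$$
The expected supremum is thus at most $\frac2n\mathbb EZ$, where
$$Z=\sup_f\Big(\sum_i\Big[18\,\xi_iq_f(z_i)-\tfrac14h_2(q_f(z_i))\Big]-\frac{n\lambda}2\|f\|^2\Big).$$

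Fix the sample, and construct $u$ from $m_i=\gamma_{x_i}$ with $\mathcal E=\mathcal H$. For $|s|\le4$ we have $st-h_2(t)\le s^2/4$ for all $t$. The choice $s=72u_i$ gives $18u_it-\frac14h_2(t)\le324u_i^2$. Writing $\xi=u+(\xi-u)$ and maximizing over $f$, we obtain
$$Z\le324|u|^2+\frac{162}{n\lambda}\|\Phi(\xi-u)\|^2-18\sum_i(\xi_i-u_i)Pg(x_i).$$
The last sum is odd in $\xi$, so its mean is zero. By (3.3), the conditional mean of $Z$ is at most
$$C\Big(1+\frac1{n\lambda}\Big)\operatorname{tr}G(G+1)^{-1}.$$

Finally, $G$ is the sum of the Gram matrices of the vectors $\Pi_n\gamma_{x_i}$ and of the vectors $(I-\Pi_n)\gamma_{x_i}$. By Weyl's inequalities, $\operatorname{tr}G(G+1)^{-1}$ is at most the rank of the first plus the trace of the second. By (2.1), its expectation is at most $\mathcal N_n$. The claim now follows from (4.3). □

**Proof of Theorem 4.2.** In (i) we have $n\lambda\le1$ and $\mathcal N_n/n^2\le C_b\lambda^{2r+1}$. So Prop. 4.1 bounds the error by $C_b\lambda^{2r}=C_bn^{-\alpha}$.

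For (ii), put
$$p=\frac1{2n},\qquad N=\lfloor n^{1/b}\rfloor,\qquad \theta=(Np^{1-2r})^{1/(1+2r)}.$$
The assumption $2r+1/b<1$ gives $\theta\le1$. Let $\mathcal H=\ell^2$. For $\omega\in\{0,1\}^N$, define $\rho_\omega$ by the following table, where $k=1,\dots,N$.

| point | feature | output | mass |
|---|---|---|---|
| $x_k'$ | $\theta e_k$ | $1$ | $p/\theta$ |
| $x_k''$ | $e_k$ | $0$ | $\omega_kp$ |
| $x^0$ | $0$ | $0$ | the remainder |

The points $x'_k$ have total mass
$$m=Np/\theta=(\theta p)^{2r}=(Np^2)^{2r/(1+2r)}.$$
The first two rows have mass at most $2m\le2p^{2r}$. Hence $\rho_\omega$ is well defined for $n\ge n_0(r)$.

We check that $\rho_\omega\in\mathcal P_{r,b}$. For $k\le N$ we have $A^*Ae_k=p(\theta+\omega_k)e_k$, and $A^*g=p\sum_{k\le N}e_k$. The $N$ nonzero eigenvalues are at most $1/n\le N^{-b}$. Moreover,
$$Pg=Af^\dagger,\qquad f^\dagger=\sum_{k\le N}\frac{e_k}{\theta+\omega_k}.$$
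Thus $Pg(x_k')=\theta/(\theta+\omega_k)\le1$. Whenever $x_k''$ has positive mass, $Pg(x_k'')=1/(1+\theta)\le1$. Finally,
$$\|(AA^*)^{-r}Pg\|_\rho^2=p^{1-2r}\sum_{k\le N}(\theta+\omega_k)^{-1-2r}\le Np^{1-2r}\theta^{-1-2r}=1.$$

We conclude by Assouad's argument. Changing $\omega_k$ from $0$ to $1$ changes $Pg(x'_k)$ from $1$ to a value at most $1/2$. It changes the law of the sample by at most $np=1/2$ in total variation.

The squared distances from any real number to these two values add up to at least $1/8$. So the two mean squared errors at $x'_k$ add up to at least $1/16$. Averaging over $\omega$ and summing over $k$ with the masses $p/\theta$ gives
$$\max_\omega\mathbb E\|\hat f-Pg\|_{\rho_\omega}^2\ge\frac m{32}\ge\frac1{32}\Big(\frac{n^{1/b-2}}8\Big)^{2r/(1+2r)}\ge\frac{n^{-\alpha}}{256}.$$

Only finitely many points are used for each $n$. Listing all of them gives one feature map on $\mathbb N$. The minimax risk is nonincreasing in $n$, which covers $n<n_0$. □

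In this construction the outputs are noiseless, and $A^*g$ is the same for all $\omega$. The whole difficulty comes from not knowing $A^*A$.

Our upper bounds hold in expectation, and we have not optimized their constants. The lower bounds concern the worst case, so a particular operator may admit smaller errors. Th. 4.2 makes no claim when $Pg$ is unbounded.
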